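# SHARP EFFICIENCY BOUNDS FOR ORDER-PRESERVING ESTIMATORS OF CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A conditional quantile estimator is order-preserving if raising a response never lowers the estimate. We bound the accuracy of all such estimators, linear or not, when the $d$ covariates have a positive Lipschitz density on a cube. The lower bounds hold even when the quantile curve is a quadratic polynomial and the error density is known and has finite Fisher information. For almost every quadratic, the interior rate $n^{-2/(d+4)}$ cannot be improved. If the estimates at distinct interior points have limit laws with finite variance at this rate, then for almost every quadratic their covariance matrix dominates a diagonal matrix determined by the bias. Equality forces joint normality and independence, and it is attained for asymmetric Laplace errors. For classes that contain these errors and have bounded curvature, we also find the exact minimax constant in the interior supremum norm. Not knowing the curvature bound multiplies that constant by exactly $2^{4/(d+4)}$.*

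**Keywords:** *Conditional quantile, order-preserving estimator, information inequality, joint asymptotic normality, exact minimax constant.*

**2020 MSC:** *primary 62G08, 62G20, secondary 62C20.*

## 1. Introduction

A conditional quantile cannot fall when the response becomes stochastically larger, and many of its estimators behave in the same way. One is the kernel estimator of Samanta [22], whose kernel $\phi$ is a probability density. Following Schuster [23], Salha [21] proved that its values at two distinct points are jointly asymptotically normal around the true quantiles. The rate is $(na_n)^{1/2}$, and the covariance matrix is diagonal with entries

$$\frac{\alpha(1-\alpha)\int\phi^2}{g(x_j)\,f^2_{Y|X}(q_\alpha(x_j)\mid x_j)}, \tag{1}$$

where $g$ is the covariate density. The bandwidth is $a_n=n^{-\delta}$ with $1/5<\delta<1/4$, so the rate stays below $n^{2/5}$. We ask whether the threshold $1/5$ and the diagonal matrix belong to this one estimator, or whether they constrain every estimator that preserves order.

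Local polynomial estimators converge faster on smoother curves [8], but they do not preserve order. The reweighted estimator of [15] and [6] keeps nonnegative weights while imitating the local linear bias. Hall and Müller [14] pointed out that a linear smoother preserves order exactly when its weights are nonnegative, and they turned to nonlinear methods to avoid the resulting boundary bias.

For nonnegative kernels, the restriction to second order and the optimality of the Epanechnikov kernel are classical. There are also lower bounds for nonlinear estimators, concerning the pointwise risk [12], the trade-off between bias and variance [20], [10], and the supremum norm [17], [11]. These are worst-case bounds over infinite-dimensional classes of fixed smoothness. They say nothing about smoother classes, and at a fixed curve such bounds can be beaten [5]. We know of no earlier lower bound that uses order preservation without linearity.

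We prove three results. Their lower bounds hold in a parametric location model with a quadratic curve, where unrestricted estimators converge at the rate $n^{-1/2}$.

1. For almost every quadratic, no order-preserving estimator improves on $n^{-2/(d+k+4)}$ at a point of the unit cube with $k$ coordinates on the boundary (Theorem 4).
2. At interior points, limit laws with finite variance obey an information inequality for almost every quadratic. For asymmetric Laplace errors the bound is the matrix (1) with the Epanechnikov kernel. An estimator that attains the bound at each point must be jointly normal with independent components (Theorem 5). This is a converse to the theorem of [21].
3. Over every class between the quadratic Laplace model and a nonparametric class with the same curvature bound, the minimax risk in the interior supremum norm has the same explicit constant. We also find the exact cost of adapting to the curvature bound (Theorem 6).

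All three rest on one observation. Order preservation transfers a one-sided guarantee from a parabola to every curve above it. One such curve is a second parabola carrying a small bump, and the smallest bump that works is an Epanechnikov kernel.

The accuracy barrier for monotone difference schemes [16] is a deterministic analogue. We also borrow the almost-everywhere argument of Bahadur [1], the hidden-bump mixture used in testing [19], the smoothing of binned quantiles [4], and the comparison of bandwidths due to Lepski [18].

Section 2 gives the definitions and Section 3 the conditions and tools. The main theorems are proved in Section 4 and applied in Section 5. The lemmas are proved in the Appendix.

## 2. Basic Definitions

Fix $0<\alpha<1$. We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, where $X_i$ has density $g$ on $[0,1]^d$ and

$$Y_i=q(X_i)+e_i,\qquad P(e_i\le0\mid X_i)=\alpha .$$

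Throughout, $h=h_n=n^{-1/(d+4)}$.

**Definition 1.** A real-valued estimator $T_n(x)$ of $q(x)$ is *order-preserving* if it is nondecreasing in each of $Y_1,\dots,Y_n$. It may depend in any measurable way on the covariates and on independent randomization. It is *shift-equivariant* if adding a constant to all responses adds the same constant to it.

**Definition 2.** In the *location model*, $e_i$ is independent of $X_i$ and has a fixed density $f$. The law of the sample is then written $P_q$. The polynomials of degree at most two form the space $\mathcal Q$, and "almost every $p\in\mathcal Q$" refers to Lebesgue measure on the coefficients. The errors are *Laplace* if, for a constant $f_0>0$,

$$f(y)=f_0e^{f_0y/\alpha}\quad(y\le0),\qquad f(y)=f_0e^{-f_0y/(1-\alpha)}\quad(y>0).$$

**Definition 3.** Let $V_d$ be the volume of the unit ball. The Epanechnikov kernel is $K(u)=\frac{d+2}{2V_d}(1-|u|^2)_+$. It satisfies

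$$\int K=1,\qquad \int uu^TK(u)\,du=\frac{\mathrm{Id}}{d+4},\qquad \kappa:=\int K^2=\frac{2(d+2)}{(d+4)V_d}.$$

For a positive definite matrix $S$, put $K_S(u)=K(S^{-1/2}u)/\sqrt{\det S}$.

**Definition 4.** Divide $[0,1]^d$ into cubic cells of side $s_n=1/\lceil h^{-1}\log n\rceil$. Assign to the center of each cell the sample $\alpha$-quantile of its responses, or $0$ if it is empty. Let $\bar q_n$ be the multilinear interpolant of these values, extended beyond the convex hull of the centers by projection onto that hull. Define

$$\hat q_S(x)=\int K_S(u)\,\bar q_n(x+hu)\,du .$$

We write $\hat q_l$ when $S=l^2\,\mathrm{Id}$, that is, when the bandwidth is $lh$.

**Definition 5.** Let $J=\lfloor\log n\rfloor$ and let $w_1,\dots,w_J$ be positive numbers. Put $\tilde q_J=\hat q_J$ and

$$\tilde q_l=\operatorname{median}\{\hat q_l-w_l,\ \tilde q_{l+1},\ \hat q_l+w_l\},\qquad l=J-1,\dots,1 .$$

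The *clipped estimator* is $\tilde q=\tilde q_1$.

Quantiles and nonnegative averages are nondecreasing in their arguments. Hence $\hat q_S$ and $\tilde q$ are order-preserving on every sample.

## 3. Preliminary Theorems and Lemmas

The following conditions are used.

1. The density $g$ is fixed, positive and Lipschitz on $[0,1]^d$.
2. In the location model, $f$ is absolutely continuous, with score $\chi=-f'/f$ and Fisher information $I=\int\chi^2f<\infty$.
3. Constants $f_0>0$ and $L\ge\max\{\sqrt d,\ f_0^2/\alpha,\ f_0^2/(1-\alpha)\}$ are fixed. For $M>0$, the class $\mathcal P(M)$ consists of the laws for which $|\nabla q|\le L(1+M)$, the gradient $\nabla q$ is $M$-Lipschitz, and the error has a conditional density on $[-1,1]$ with
$$f(0\mid x)\ge f_0,\qquad |f(y\mid x)-f(0\mid x')|\le L(|y|+|x-x'|).$$

Let $\mathcal P_0(M)$ consist of the members of $\mathcal P(M)$ with $q\in\mathcal Q$ and independent Laplace errors with parameter $f_0$. For these errors,

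$$I=\frac{f_0^2}{\alpha(1-\alpha)},\qquad \frac{\chi(e)}{I}=\frac{\alpha-1\{e\le0\}}{f_0}. \tag{2}$$

Fix a closed cube $D\subset(0,1)^d$ with nonempty interior, and let $g_0=\min_Dg$. We write $\|\cdot\|_D$ for the supremum norm on $D$, and take the losses below to be measurable. Put

$$\beta_l=\frac{Md\,(lh)^2}{2(d+4)},\qquad w_l=\Big(1+\frac1{\sqrt{\log n}}\Big)\left\{\frac{2d\,\kappa\,\alpha(1-\alpha)\log n}{(d+4)\,g_0f_0^2\,n(lh)^d}\right\}^{1/2}. \tag{3}$$

These $w_l$ are used in Definition 5. They involve $f_0$ and $g_0$, but not $M$.

Three known theorems are needed.

**Theorem 1 (Hájek, Le Cam).** Assume Conditions 1 and 2. For an interior point $x$ and a continuous, compactly supported $\psi$, let

$$W_n(x,\psi)=h^2\sum_{i=1}^n\psi\Big(\frac{X_i-x}{h}\Big)\chi(e_i).$$

Under $P_q$, any finite collection of these variables converges to a centered normal vector. The covariance is $Ig(x)\int\psi\psi'$ at a common point and $0$ at distinct points.

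Suppose that $(Z_n,W_n(x,\psi))\xrightarrow{D}(Z,W)$ under $P_q$ for some statistics $Z_n$. Then, under the curve $q+th^2\psi((\cdot-x)/h)$, the law of $Z_n$ converges to

$$C\mapsto E\big[1_C(Z)\exp(tW-t^2\operatorname{Var}W/2)\big].$$

**Proof.** The shifts tend to zero uniformly, and their sum of squares converges in probability because $nh^{d+4}=1$. Apply the likelihood expansion for location alternatives [13, Chapter VI] conditionally on the covariates, and then Le Cam's third lemma [25, Theorem 6.6].

**Theorem 2.** A real function on an open subset of $\mathbf R^r$ that is nondecreasing in each coordinate is differentiable almost everywhere.

**Proof.** See [7].

**Theorem 3 (von Bahr, Esseen).** If $U_1,\dots,U_N$ are independent and centered and $1\le r\le2$, then $E|\sum U_j|^r\le2\sum E|U_j|^r$.

**Proof.** See [3].

The next three lemmas serve the lower bounds.

**Lemma 1.** Assume Condition 2.

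(i) If $q_1\le q_2$ on $[0,1]^d$ and $T_n$ is order-preserving, then $T_n(x)$ is stochastically smaller under $P_{q_1}$ than under $P_{q_2}$.

(ii) The total variation distance between $P_{q+r}$ and $P_q$ is at most $\frac12(nI\int r^2g)^{1/2}$.

**Lemma 2.** For points $x_1,\dots,x_m$, put $Z_n(p)=h^{-2}\big(T_n(x_j)-p(x_j)\big)_{j\le m}$. Suppose that, for each $p$ in an open set $\mathcal O\subset\mathcal Q$, the law of $Z_n(p)$ under $P_p$ converges to a law $\mathcal L_p$.

Then there is a subsequence along which, for almost every $p\in\mathcal O$ and every rational $t$, the law of $Z_n(p+th^2)$ under $P_{p+th^2}$ also converges to $\mathcal L_p$. If $T_n$ is shift-equivariant, the whole sequence has this property.

**Lemma 3.** Let the errors be Laplace, let $0<\eta<1$, and let $N=N_n\to\infty$. Suppose that the functions $r_1,\dots,r_N$ have disjoint supports, tend to zero uniformly, and satisfy

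$$nI\int r_j^2g\le2(1-\eta)\log N .$$

Then the total variation distance between $N^{-1}\sum_jP_{q+r_j}$ and $P_q$ tends to zero, uniformly in $q$.

The last two lemmas serve the upper bounds. Both assume Conditions 1 and 3. The first is a representation of Bahadur's type [2].

**Lemma 4.** Condition on the covariates, and take $\nu$ observations whose covariates lie within distance $s$ of a point $z\in[0,1]^d$. Put $\rho=(\log n/\nu)^{1/2}$ and suppose that $s+\rho\to0$. Let $\xi=\nu^{-1}\sum(\alpha-1\{e_i\le0\})$, summing over these observations.

With probability $1-O(n^{-2})$, we have $|\xi|\le2\rho$, and the sample $\alpha$-quantile of their responses equals

$$\frac1\nu\sum q(X_i)+\frac{\xi}{f(0\mid z)}+O\big(s^2+\rho\sqrt{s+\rho}\,\big).$$

The constants are uniform over $\mathcal P(M)$.

**Lemma 5.** (i) Fix a law in $\mathcal P(M)$ whose curve has Hessians $H_j$ at distinct interior points $x_j$. The variables $h^{-2}(\hat q_{S_j}(x_j)-q(x_j))$ converge jointly to independent normal variables, with means and variances

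$$\frac{\operatorname{tr}(S_jH_j)}{2(d+4)}\qquad\text{and}\qquad\frac{\kappa\,\alpha(1-\alpha)}{g(x_j)f^2(0\mid x_j)\sqrt{\det S_j}}.$$

(ii) Let $\Delta_n=\max_{l\le J}\big(\|\hat q_l-q\|_D-\beta_l-w_l\big)_+$. Then $E\min(\Delta_n,1)=o(h^2)$, uniformly over $\mathcal P(M)$.

## 4. Main Results

The first theorem gives the rate. It assumes nothing about the estimator except order preservation.

**Theorem 4.** Assume Conditions 1 and 2. Let $x_0\in[0,1]^d$ have exactly $k$ coordinates in $\{0,1\}$, and put $\varepsilon_n=n^{-2/(d+k+4)}$. Let $\pi$ be the standard normal law on the coefficients of $\mathcal Q$. There is a constant $C$, depending only on $d$, $I$ and $\sup g$, such that every order-preserving estimator satisfies

$$\int P_p\big(|T_n(x_0)-p(x_0)|<\eta\,\varepsilon_n\big)\,\pi(dp)\le C\eta\qquad\text{for all } n\ge1,\ \eta>0. \tag{4}$$

Consequently, for almost every $p\in\mathcal Q$,

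$$\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}P_p\big(|T_n(x_0)-p(x_0)|<\eta\,\varepsilon_n\big)=0 .$$

Under Conditions 1 and 3, some order-preserving estimator has error $O_p(\varepsilon_n)$ uniformly over $\mathcal P(M)$.

**Proof.** Let $v(x)$ be the sum of $|x_i-x_{0i}|$ over the $k$ boundary coordinates and of $(x_i-x_{0i})^2$ over the others. On the cube, $v$ coincides with a member of $\mathcal Q$. Put $r=2\eta(\varepsilon_n-v)$. Then

$$\int r_+^2\le4\eta^2\varepsilon_n^2\cdot\varepsilon_n^k(2\sqrt{\varepsilon_n})^{d-k}\le2^{d+2}\eta^2/n .$$

Since $p+r\le p+r_+$ and $r(x_0)=2\eta\varepsilon_n$, Lemma 1 gives

$$\begin{aligned}P_{p+r}\big(T_n(x_0)-(p+r)(x_0)\ge-\eta\varepsilon_n\big)&\le P_{p+r_+}\big(T_n(x_0)-p(x_0)\ge\eta\varepsilon_n\big)\\&\le P_p\big(T_n(x_0)-p(x_0)\ge\eta\varepsilon_n\big)+C_1\eta .\end{aligned}$$

Integrate with respect to $\pi$. The coefficients of $r$ are $O(\eta)$, so translation by $r$ changes $\pi$ by at most $C_2\eta$ in total variation. Therefore

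$$\int P_p\big(T_n(x_0)-p(x_0)\ge-\eta\varepsilon_n\big)\,d\pi\le\int P_p\big(T_n(x_0)-p(x_0)\ge\eta\varepsilon_n\big)\,d\pi+(C_1+C_2)\eta .$$

This proves (4). Fatou's lemma and monotonicity in $\eta$ give the almost-everywhere statement.

For the upper bound, take the sample quantile in the box around $x_0$ of radius $\varepsilon_n$ in the boundary coordinates and $\sqrt{\varepsilon_n}$ in the others. The number of observations in the box is of order $n\varepsilon_n^{(d+k)/2}=\varepsilon_n^{-2}$. Since $g$ is Lipschitz, their mean covariate is $x_0+O_p(\varepsilon_n)$. Hence their mean value of $q(X_i)$ is $q(x_0)+O_p(\varepsilon_n)$. In Lemma 4 we have $\xi=O_p(\varepsilon_n)$ and $s^2=O(\varepsilon_n)$, and the remaining term is of smaller order. ∎

When $k=d$, the function $v$ is affine, and the same proof works within the affine curves. Thus no order-preserving estimator can estimate even a straight line faster than $n^{-1/3}$ at an endpoint.

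We now turn to joint limit laws. For a point $x_j$ and a symmetric matrix $A$, put

$$v_{j,A}(x)=(x-x_j)^TA(x-x_j).$$

Adding $v_{j,A}$ to a curve changes its curvature and leaves its value and slope at $x_j$ unchanged.

**Theorem 5.** Assume Conditions 1 and 2. Let $x_1,\dots,x_m$ be distinct interior points and let $T_n$ be order-preserving. Suppose that, for every $p$ in a nonempty open convex set $\mathcal O\subset\mathcal Q$, the vector $Z_n(p)$ converges in distribution under $P_p$ to a law with finite second moments. Denote its mean by $\mathbf b(p)$ and its covariance matrix by $\boldsymbol\Sigma(p)$. Then the following hold for almost every $p\in\mathcal O$.

(i) There are positive definite matrices $S_j=S_j(p)$ such that

$$b_j(p+v_{j,A})=b_j(p)+\frac{\operatorname{tr}(S_jA)}{d+4}+o(\|A\|),\qquad A\to0. \tag{5}$$

(ii) The matrix $\boldsymbol\Sigma(p)-\mathbf B$ is positive semidefinite, where

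$$\mathbf B=\operatorname{diag}\left(\frac{\kappa}{I\,g(x_j)\sqrt{\det S_j}}\right)_{j\le m}.$$

(iii) If $\Sigma_{jj}(p)=B_{jj}$ for each $j$, then the limit law is $N(\mathbf b(p),\mathbf B)$. Moreover, along the subsequence of Lemma 2,

$$T_n(x_j)=p(x_j)+h^2b_j(p)+\frac1{nh^d\,I\,g(x_j)}\sum_{i=1}^nK_{S_j}\Big(\frac{X_i-x_j}{h}\Big)\chi(e_i)+o_p(h^2). \tag{6}$$

For Laplace errors and any prescribed positive definite $S_1,\dots,S_m$, the estimators $\hat q_{S_j}(x_j)$ satisfy (5) and $\boldsymbol\Sigma(p)=\mathbf B$ at every $p\in\mathcal Q$.

**Proof.** *Step 1: the bias is differentiable.* Fix $j$. Each $p\in\mathcal Q$ is uniquely the sum of an affine function and some $v_{j,A}$. Keep the affine part fixed. By Lemma 1(i), $b_j$ does not decrease when a positive semidefinite matrix is added to $A$.

The symmetric matrices have a basis of positive definite matrices, so Theorem 2 applies on each such slice. The function $b_j$ is Borel, and by monotonicity its differentiability can be tested on rational increments. Fubini's theorem now gives (5) for almost every $p$, with $S_j$ positive semidefinite.

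Work along the subsequence of Lemma 2. After removing countably many null sets, we may assume that the conclusion of that lemma holds at $p-tv_{j,A}$ whenever $t$ and $A$ are rational and this polynomial lies in $\mathcal O$. Fix such a $p$.

*Step 2: correlation with a local score.* For positive definite $A$, let $\psi_A(u)=(1-u^TAu)_+$. By tightness, every subsequence has a further subsequence along which $Z_n(p)$ and all the $W_n(x_j,\psi_A)$ with rational $A$ converge jointly under $P_p$. Call the limits $Z$ and $W_{j,A}$. Theorem 1 and Definition 3 give

$$\operatorname{Var}W_{j,A}=Ig(x_j)\int\psi_A^2=\frac{16\,Ig(x_j)}{(d+4)^2\,\kappa\sqrt{\det A}}. \tag{7}$$

For $t>0$ we have the pointwise inequality

$$p-tv_{j,A}+th^2\ \le\ p+th^2\psi_A\big((\cdot-x_j)/h\big). \tag{8}$$

Take $t$ small and rational, and consider the statistic $h^{-2}(T_n(x_j)-p(x_j))$. Under the left-hand curve in (8), its limit law has mean $t+b_j(p-tv_{j,A})$, by Lemma 2. Under the right-hand curve, its limit law is given by Theorem 1. Stochastic order passes to weak limits, so Lemma 1(i) yields

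$$t+b_j(p-tv_{j,A})\le E\big[Z_j\exp(tW_{j,A}-t^2\operatorname{Var}W_{j,A}/2)\big].$$

Subtract $b_j(p)=EZ_j$, divide by $t$, and let $t\downarrow0$. The difference quotient of the exponential converges to $W_{j,A}$ in $L^2$. Hence

$$E[Z_jW_{j,A}]\ge1-\frac{\operatorname{tr}(S_jA)}{d+4}. \tag{9}$$

By the Cauchy–Schwarz inequality, the right side of (9) is at most the square root of $\Sigma_{jj}$ times the expression in (7). This numerical inequality extends by continuity to all positive definite $A$. For $A=(S_j+\epsilon\,\mathrm{Id})^{-1}$ we have $\operatorname{tr}(S_jA)\le d$, and so

$$\Sigma_{jj}\ge\frac{\kappa}{Ig(x_j)\sqrt{\det(S_j+\epsilon\,\mathrm{Id})}}.$$

Since $\Sigma_{jj}$ is finite, $S_j$ is nonsingular. This proves (i).

Add the matrices $S_j^{-1}$ to the countable family, passing to a further subsequence, and write $W_j=W_{j,S_j^{-1}}$. By the covariance formula of Theorem 1, $W_{j,A}\to W_j$ in $L^2$ as $A\to S_j^{-1}$. Thus (7) and (9) give

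$$c_j:=E[Z_jW_j]\ge\frac4{d+4},\qquad\operatorname{Var}W_j=\frac{16}{(d+4)^2B_{jj}}. \tag{10}$$

*Step 3: no correlation with scores at other points.* Let $i\ne j$ and $t,\epsilon>0$. A bump at $x_i$ stays away from $x_j$, and its height tends to zero. So, for large $n$,

$$p\ \le\ p+th^2\psi_{S_i^{-1}}\big((\cdot-x_i)/h\big)\ \le\ p+\epsilon\,v_{j,\mathrm{Id}} .$$

Lemma 1(i) and Theorem 1 give, for small $\epsilon$,

$$b_j(p)\le E\big[Z_j\exp(tW_i-t^2\operatorname{Var}W_i/2)\big]\le b_j(p+\epsilon\,v_{j,\mathrm{Id}}).$$

Let $\epsilon\downarrow0$ and use (5). The middle term then equals $b_j(p)$ for every $t>0$. Its derivative at zero is $E[Z_jW_i]$, which therefore vanishes.

*Step 4: projection.* The $W_j$ are independent. By Step 3, the residuals

$$U_j=Z_j-b_j-\frac{c_j}{\operatorname{Var}W_j}W_j$$

are uncorrelated with every $W_i$. Therefore

$$\boldsymbol\Sigma=\operatorname{diag}\big(c_j^2/\operatorname{Var}W_j\big)+\operatorname{Cov}(U),$$

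and (10) proves (ii).

If $\Sigma_{jj}=B_{jj}$ for all $j$, then $U=0$ and $c_j=4/(d+4)$. Thus $Z$ is normal with independent components. Also

$$\frac{c_j}{\operatorname{Var}W_j}\,\psi_{S_j^{-1}}=\frac{K_{S_j}}{Ig(x_j)},\qquad h^4=\frac1{nh^d}.$$

Every subsequential limit has $U=0$, and this proves (6).

Finally, each quadratic curve with Laplace errors belongs to $\mathcal P(M)$ for large $M$. The Hessian of $v_{j,A}$ is $2A$, so the last assertion follows from Lemma 5(i) and (2). ∎

For $d=1$, equation (5) assigns to any such estimator an effective bandwidth $a_n=h\sqrt{S_j}$. For Laplace errors, $na_nh^4B_{jj}$ is then exactly (1) with $\phi=K$.

The last theorem concerns all points of $D$ together. For a class $\mathcal C$ of laws, put

$$\mathcal R_n(T,\mathcal C)=\sup_{\mathcal C}E\min\{\|T-q\|_D,1\},\qquad R_n(M)=\frac M2\left\{\frac{d(d+2)\,\alpha(1-\alpha)\log n}{V_d\,g_0f_0^2M^2\,n}\right\}^{2/(d+4)}.$$

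**Theorem 6.** Assume Conditions 1 and 3.

(i) For every $M>0$ and every class with $\mathcal P_0(M)\subset\mathcal C\subset\mathcal P(M)$,

$$\inf_{T\text{ order-preserving}}\mathcal R_n(T,\mathcal C)=(1+o(1))\,R_n(M).$$

(ii) The clipped estimator, which does not use $M$, satisfies for every fixed $M>0$

$$\mathcal R_n(\tilde q,\mathcal P(M))\le\big(2^{4/(d+4)}+o(1)\big)R_n(M).$$

No sequence of order-preserving estimators achieves a smaller constant for all $M$, even over the classes $\mathcal P_0(M)$.

**Proof.** *Lower bounds.* Let $M_1,M_2>0$ and $\bar M=(M_1+M_2)/2$. We show that, uniformly over order-preserving $T$,

$$\mathcal R_n(T,\mathcal P_0(M_1))+\mathcal R_n(T,\mathcal P_0(M_2))\ge(2-o(1))\,R_n(\bar M). \tag{11}$$

Fix $0<\eta<1/2$, and define $\tau=\tau_n$ by

$$\tau^{d+4}=(1-2\eta)\frac{d(d+2)\log n}{V_d\,Ig_0\bar M^2n}.$$

Let $x_*$ minimize $g$ on $D$. Choose points $z_1,\dots,z_N\in D$ within $1/\log n$ of $x_*$ and more than $2\tau$ apart, with $N$ of order $(\tau\log n)^{-d}$. Then $\log N\sim d\log n/(d+4)$. The bumps

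$$r_j(x)=\frac{\bar M}2\big(\tau^2-|x-z_j|^2\big)_+$$

have disjoint supports, and

$$nI\int r_j^2g=(1+o(1))\,\frac{2nIg_0\bar M^2V_d\,\tau^{d+4}}{(d+2)(d+4)}=2(1-2\eta+o(1))\log N .$$

So Lemma 3 applies both to the $r_j$ and to the $-r_j$.

Let $a$ be a random affine function with intercept uniform on $[-1,1]$ and independent slope uniform on the unit ball. Put

$$p_+^a=a+\frac{M_1}2|x-x_*|^2,\qquad p_-^a=a-\frac{M_2}2|x-x_*|^2 .$$

These curves give members of $\mathcal P_0(M_1)$ and $\mathcal P_0(M_2)$ respectively. The function

$$a_j=\bar M\big(\tau^2-|x-z_j|^2+|x-x_*|^2\big)$$

is affine, and its coefficients tend to zero uniformly in $j$. Hence the laws of $a$ and $a+a_j$ differ by $o(1)$ in total variation.

Since $p_-^{a+a_j}-p_+^a=\bar M(\tau^2-|x-z_j|^2)\le2r_j$, we have

$$p_-^{a+a_j}-r_j\le p_+^a+r_j,\qquad p_-^{a+a_j}(z_j)-p_+^a(z_j)=\gamma:=\bar M\tau^2 . \tag{12}$$

Let $\operatorname{av}$ denote the average over $a$ and an independent uniform index $j$. For $0<t<\gamma$,

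$$\begin{aligned}
\operatorname{av}P_{p_-^a}\big(\|T-p_-^a\|_D<\gamma-t\big)
&=\operatorname{av}P_{p_-^a-r_j}\big(\|T-p_-^a\|_D<\gamma-t\big)+o(1)\\
&=\operatorname{av}P_{p_-^{a+a_j}-r_j}\big(\|T-p_-^{a+a_j}\|_D<\gamma-t\big)+o(1)\\
&\le\operatorname{av}P_{p_-^{a+a_j}-r_j}\big(T(z_j)>p_+^a(z_j)+t\big)+o(1)\\
&\le\operatorname{av}P_{p_+^a+r_j}\big(\|T-p_+^a\|_D>t\big)+o(1)\\
&=\operatorname{av}P_{p_+^a}\big(\|T-p_+^a\|_D>t\big)+o(1).
\end{aligned}$$

The first and last lines use Lemma 3. The second replaces $a$ by $a+a_j$. The third uses the identity in (12), and the fourth uses the inequality in (12) with Lemma 1(i). All error terms are uniform in $T$ and $t$.

Integration over $t\in(0,\gamma)$ shows that the left side of (11) is at least $(1-o(1))\gamma$. Since $\gamma=2(1-2\eta)^{2/(d+4)}R_n(\bar M)$ and $\eta$ is arbitrary, (11) follows.

Taking $M_1=M_2$ gives the lower bound in (i). For (ii), note that $R_n(M)=M^{d/(d+4)}R_n(1)$. If a constant $c$ is achieved for all $M$, then (11) gives

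$$c\big(M_1^{d/(d+4)}+M_2^{d/(d+4)}\big)\ge2\bar M^{d/(d+4)} .$$

Letting $M_1\downarrow0$ yields $c\ge2^{4/(d+4)}$.

*Upper bounds.* As a function of real $l>0$, the sum $\beta_l+w_l$ is smallest when $w_l=2M(lh)^2/(d+4)$. Its value there is $M(lh)^2/2$, which by (3) equals $(1+o(1))R_n(M)$. Doubling $w_l$ multiplies the minimum by $2^{4/(d+4)}$. Both minimizers are of order $(\log n)^{1/(d+4)}$, so restricting $l$ to the integers up to $J$ has no asymptotic effect. Thus

$$\min_{l\le J}(\beta_l+w_l)\sim R_n(M),\qquad\min_{l\le J}(\beta_l+2w_l)\sim2^{4/(d+4)}R_n(M). \tag{13}$$

Since $h^2=o(R_n(M))$, Lemma 5(ii) and the first relation complete the proof of (i).

For (ii), fix $l$. We have $|\tilde q_l-\hat q_l|\le w_l$, so on $D$

$$\tilde q_l-q\le\beta_l+2w_l+\Delta_n .$$

For $i<l$, Definition 5 gives $\tilde q_i\le\max\{\tilde q_{i+1},\hat q_i-w_i\}$, and

$$\hat q_i-w_i-q\le\beta_i+\Delta_n\le\beta_l+\Delta_n .$$

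By downward induction, $\tilde q-q\le\beta_l+2w_l+\Delta_n$ on $D$. The same argument bounds $q-\tilde q$. Now apply (13) and Lemma 5(ii). ∎

## 5. Applications

### 5.1 Distribution estimates that never cross

A common way to estimate a conditional distribution function is to regress the indicators $1\{Y_i\le y\}$ on the covariates, one threshold at a time.

**Corollary 1.** Suppose that $F_n(y\mid x)$ depends on the responses only through the set $\{i:Y_i\le y\}$, and that it is nondecreasing in $y$ for every sample. Then its quantile $T_n(x)=\inf\{y:F_n(y\mid x)\ge\alpha\}$, assumed finite, is order-preserving. It is therefore subject to the lower bounds of Theorems 4–6 under their conditions.

**Proof.** Fix the covariates and write $F_n(y\mid x)=\Psi(y,\{i:Y_i\le y\})$. Let $Y\le Y'$ coordinatewise and $y<y'$. Then $G=\{i:Y_i'\le y\}$ is contained in $G'=\{i:Y_i\le y'\}$. Some response vector has index set $G$ at $y$ and $G'$ at $y'$, so $\Psi(y,G)\le\Psi(y',G')$.

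Thus, whenever the estimate based on $Y'$ has reached $\alpha$ at $y$, the estimate based on $Y$ has reached $\alpha$ at every $y'>y$. Taking infima proves the claim. ∎

The regression method in Corollary 1 is arbitrary and may change with $y$. Rearrangement [9] lies outside its scope because it combines different thresholds.

The lower bounds also cover the smallest minimizer of the check loss plus a submodular penalty, which is nondecreasing in the responses by [24]. Examples are graph total variation and graph Laplacian penalties. Here the tuning must not depend on the responses, and the fitted values must be interpolated with nonnegative weights.

### 5.2 Undersmoothing and plug-in bandwidths

**Corollary 2.** Assume the hypotheses of Theorem 5 with $m=1$.

(i) The limiting bias $b(p)$ is nonzero for almost every $p\in\mathcal O$.

(ii) If all the limit laws are normal, then $\Sigma(p+v_{1,A})=\Sigma(p)$ whenever both curves lie in $\mathcal O$.

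(iii) If all the limit laws are normal and $\mathcal O=\mathcal Q$, then

$$\sup_{\|\nabla^2p\|_{\mathrm{op}}\le M}\{b^2(p)+\Sigma(p)\}\ \ge\ \min_{c>0}\left\{\Big(\frac{Mdc^2}{2(d+4)}\Big)^2+\frac{\kappa}{Ig(x_1)c^d}\right\}.$$

For Laplace errors, equality is attained by $\hat q_c$ with the minimizing $c$.

**Proof.** (i) The derivative of a function vanishes at almost every point of its zero set at which it is differentiable. Apply this on each slice from Step 1 of the proof of Theorem 5. Since $S_1\ne0$ almost everywhere, the zero set is null.

(ii) Stochastically ordered normal laws have equal variances. For small $A$, the curves $p$ and $p+v_{1,A}$ both lie below $p+\|A\|_{\mathrm{op}}v_{1,\mathrm{Id}}$, and all three agree at $x_1$. By Lemma 1(i), the variance is locally constant in $A$. It is constant because $\mathcal O$ is convex.

(iii) Let $0<\eta<M$. By Fubini's theorem, choose $p_0$ with Hessian norm below $\eta$ such that Theorem 5 holds at $p_\lambda=p_0+\lambda|x-x_1|^2/2$ for almost every $\lambda$. The variance along this line is a positive constant, which we write as $\kappa/(Ig(x_1)c^d)$.

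Theorem 5(ii) gives $\det S_1\ge c^{2d}$, and hence $\operatorname{tr}S_1\ge dc^2$. So the nondecreasing function $\lambda\mapsto b(p_\lambda)$ has derivative at least $dc^2/(2(d+4))$ almost everywhere. At one of $\lambda=\pm(M-\eta)$ we therefore have

$$|b(p_\lambda)|\ge\frac{(M-\eta)dc^2}{2(d+4)}.$$

Minimize the resulting bound over $c$ and let $\eta\downarrow0$. Attainment follows from Lemma 5(i). ∎

For $d=1$, Theorem 4 and part (i) explain the restriction $\delta>1/5$ in [21]. Under Conditions 1 and 2, no order-preserving estimator has a centered normal limit at the rate $n^{2/5}$, or faster, throughout an open set of quadratics. Part (ii) shows that none can reproduce there the normal limit of a kernel estimator with the optimal local bandwidth, since the variance of that limit changes with the curvature.

## 6. Conclusion

Under the conditions of Section 3, order preservation alone imposes the second-order rate of kernel smoothing, even in a parametric model. For almost every quadratic it also imposes a diagonal covariance bound, and attaining that bound forces joint asymptotic normality. For the classes of Theorem 6, the optimal constants in the supremum norm are exact, with and without knowledge of the curvature bound.

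The exact pointwise minimax squared error was obtained only among asymptotically normal estimators. Its value among all order-preserving estimators remains open.

## 7. Appendix

**Proof of Lemma 1.** (i) Build both samples from the same covariates, errors and randomization. The responses are then ordered, and so are the estimates.

(ii) The function $\sqrt f$ has a derivative with squared $L^2$ norm $I/4$. Hence

$$\int\big(\sqrt{f(y-c)}-\sqrt{f(y)}\big)^2dy\le Ic^2/4 .$$

Put $c=r(x)$ and integrate against $g$. The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds total variation. ∎

**Proof of Lemma 2.** This is the argument of [1]; see also [25, Lemma 8.10]. Let $\varphi$ belong to a countable convergence-determining family of bounded continuous functions. The functions $u_n(p)=E_p\varphi(Z_n(p))$ are measurable and uniformly bounded, and they converge on $\mathcal O$ to $u(p)=\int\varphi\,d\mathcal L_p$. They therefore converge locally in $L^1$.

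Translation is continuous in $L^1$, so $u_n(\cdot+th^2)\to u$ locally in $L^1$ as well. A diagonal argument gives one subsequence along which this convergence holds almost everywhere, for every $\varphi$ and every rational $t$. For a shift-equivariant estimator, $u_n(p+th^2)=u_n(p)$, and no subsequence is needed. ∎

**Proof of Lemma 3.** The likelihood ratios

$$\Lambda_j=\prod_{i=1}^n\frac{f(e_i-r_j(X_i))}{f(e_i)}$$

have a joint law under $P_q$ that does not involve $q$. Given the covariates, they are independent with mean one.

For a single error, $\lambda=f(e-c)/f(e)$ satisfies $E\lambda=1$ and $|\log\lambda|\le C|c|$. By dominated convergence, $E(\lambda-1)^2=Ic^2(1+o(1))$ as $c\to0$. Taylor expansion gives

$$E\lambda^{1+\eta}=1+\tfrac12\eta(1+\eta)Ic^2(1+o(1)).$$

Consequently,

$$E\Lambda_j^{1+\eta}\le\exp\Big\{\tfrac12\eta(1+\eta)(1+o(1))\,nI\int r_j^2g\Big\}\le N^{\eta(1-\eta^2)+o(1)} .$$

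Apply Theorem 3 conditionally on the covariates, using $|\Lambda_j-1|^{1+\eta}\le1+\Lambda_j^{1+\eta}$. We obtain

$$E\Big|N^{-1}\sum_j\Lambda_j-1\Big|^{1+\eta}\le4N^{-\eta^3+o(1)}\to0,$$

which implies convergence in total variation. ∎

**Proof of Lemma 4.** Let $\mu=\nu^{-1}\sum q(X_i)$ and $d_i=\mu-q(X_i)$. Then $\sum d_i=0$ and $d_i=O(s)$. Hoeffding's inequality gives $|\xi|\le2\rho$ except with probability $2n^{-8}$.

Condition 3 implies that the error densities are uniformly bounded on $[-1,1]$. It also gives, for $|y|\le3\rho/f_0$,

$$P(e_i\le y+d_i\mid X_i)=\alpha+f(0\mid z)(y+d_i)+O((s+\rho)^2).$$

The empirical distribution function $\hat F$ of the $\nu$ responses therefore satisfies

$$\hat F(\mu+y)-\alpha=f(0\mid z)\,y-\xi+U(y)+O((s+\rho)^2).$$

Here $U(y)$ is the average of the centered versions of $1\{e_i\le y+d_i\}-1\{e_i\le0\}$. These terms are independent and bounded, with variance $O(s+\rho)$.

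Take a grid of mesh $\rho^2$ in the stated range of $y$; it has $O(\sqrt n)$ points. By Bernstein's inequality, with probability $1-O(n^{-2})$ we have $U(y)=O(\rho\sqrt{s+\rho})$ at all of them. Since $\hat F$ is nondecreasing and $|\xi|/f(0\mid z)\le2\rho/f_0$, the level $\alpha$ is crossed at

$$y=\frac{\xi}{f(0\mid z)}+O\big(s^2+\rho\sqrt{s+\rho}\big).\qquad∎$$

**Proof of Lemma 5.** Let cell $c$ have center $z_c$ and contain $\nu_c$ observations, and put $\rho=h^2(\log n)^{(d+1)/2}$. By the Bernstein and Hoeffding inequalities and Condition 1, the covariates have the following two properties with probability $1-O(n^{-1})$:

- in every cell, $\nu_c=ns_n^dg(z_c)(1+O(s_n+\rho))$;
- in every cell, the mean covariate is $z_c+O(s_n^2+s_n\rho)$.

Condition on such a design. Apply Lemma 4 to each cell, and denote its average $\xi$ by $\xi_c$. There are at most $n$ cells for large $n$, and every remainder is $o(h^2)$.

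The interpolation weights $\lambda_c(x)$ are nonnegative and reproduce affine functions, so interpolating $q$ causes an error $O(s_n^2)$. Hence, on an event $E_n$ of probability $1-O(n^{-1})$ and uniformly on interior compact sets,

$$\bar q_n=q+\zeta+o(h^2),\qquad\zeta=\sum_c\frac{\lambda_c\,\xi_c}{f(0\mid z_c)},\qquad|\zeta|\le C\rho . \tag{14}$$

Put $\zeta_S(x)=\int K_S(u)\zeta(x+hu)\,du$ and $\omega_c=\int K_S(u)\lambda_c(x+hu)\,du$. Given the design, $\zeta_S(x)$ is a weighted sum of the i.i.d. variables $\alpha-1\{e_i\le0\}$. Its coefficients are $O(1/(nh^d\sqrt{\det S}))$, and its variance is

$$\alpha(1-\alpha)\sum_c\frac{\omega_c^2}{\nu_cf^2(0\mid z_c)}.$$

Since $\int\lambda_c=s_n^d$ for the cells involved, the Cauchy–Schwarz inequality gives

$$\sum_c\omega_c^2\le\frac{\kappa\,s_n^d}{h^d\sqrt{\det S}}. \tag{15}$$

For fixed $S$, the two sides of (15) are asymptotically equal, by a Riemann sum and $s_n/h\to0$.

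(i) The preceding formulas give the stated variances, and Lindeberg's theorem gives normality. For large $n$, the sums at distinct points involve disjoint observations, so they are conditionally independent. Taylor expansion of $q$ and the moments in Definition 3 give the means.

(ii) Write $\zeta_l$ for $\zeta_S$ with $S=l^2\,\mathrm{Id}$. Since $\nabla q$ is $M$-Lipschitz, smoothing $q$ with bandwidth $lh$ changes it by at most $\beta_l$. So, on $E_n$,

$$\Delta_n\le\max_{l\le J}\big(\|\zeta_l\|_D-w_l\big)_++o(h^2).$$

By (15), for $x\in D$, $l\le J$ and some $c_0>0$,

$$\operatorname{Var}\zeta_l(x)\le\big(1+O(n^{-c_0})\big)\frac{\kappa\,\alpha(1-\alpha)}{g_0f_0^2\,n(lh)^d}.$$

Bernstein's inequality and (3) then give, for some $c_1>0$ and large $n$,

$$P(|\zeta_l(x)|>w_l)\le2h^d\exp\big(-c_1\sqrt{\log n}\big).$$

Take a grid in $D$ of mesh $h/(\log n)^{d+2}$. A union bound over the grid and over $l$ shows that all these values satisfy $|\zeta_l(x)|\le w_l$, except with probability smaller than every negative power of $\log n$.

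On $E_n$, (14) shows that each $\zeta_l$ is Lipschitz with constant $O(\rho/h)$. Passing from the grid to $D$ therefore costs $o(h^2)$, and $\Delta_n=o(h^2)$ on $E_n$ when the grid bounds hold.

On the rest of $E_n$ we have $\Delta_n=O(\rho)$, which contributes $o(h^2)$ to the expectation. The complement of $E_n$ and the excluded designs contribute $O(n^{-1})=o(h^2)$. ∎

## References

[1]. Bahadur, R.R., (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics*, 35, 1545-1552.

[2]. Bahadur, R.R., (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37, 577-580.

[3]. von Bahr, B., Esseen, C.-G., (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 299-303.

[4]. Brown, L.D., Cai, T.T., Zhou, H.H., (2008). Robust nonparametric estimation via wavelet median regression. *Annals of Statistics*, 36, 2055-2084.

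[5]. Brown, L.D., Low, M.G., Zhao, L.H., (1997). Superefficiency in nonparametric function estimation. *Annals of Statistics*, 25, 2607-2625.

[6]. Cai, Z., (2002). Regression quantiles for time series. *Econometric Theory*, 18, 169-192.

[7]. Chabrillac, Y., Crouzeix, J.-P., (1987). Continuity and differentiability properties of monotone real functions of several real variables. *Mathematical Programming Study*, 30, 1-16.

[8]. Chaudhuri, P., (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*, 19, 760-777.

[9]. Chernozhukov, V., Fernández-Val, I., Galichon, A., (2010). Quantile and probability curves without crossing. *Econometrica*, 78, 1093-1125.

[10]. Derumigny, A., Schmidt-Hieber, J., (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51, 1510-1533.

[11]. Donoho, D.L., (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields*, 99, 145-170.

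[12]. Fan, J., (1993). Local linear regression smoothers and their minimax efficiencies. *Annals of Statistics*, 21, 196-216.

[13]. Hájek, J., Šidák, Z., (1967). *Theory of Rank Tests*. New York: Academic Press.

[14]. Hall, P., Müller, H.-G., (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *Journal of the American Statistical Association*, 98, 598-608.

[15]. Hall, P., Wolff, R.C.L., Yao, Q., (1999). Methods for estimating a conditional distribution function. *Journal of the American Statistical Association*, 94, 154-163.

[16]. Harten, A., Hyman, J.M., Lax, P.D., (1976). On finite-difference approximations and entropy conditions for shocks. *Communications on Pure and Applied Mathematics*, 29, 297-322.

[17]. Korostelev, A.P., (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and its Applications*, 38, 737-743.

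[18]. Lepski, O.V., (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35, 454-466.

[19]. Lepski, O.V., Tsybakov, A.B., (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields*, 117, 17-48.

[20]. Low, M.G., (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23, 824-835.

[21]. Salha, R.B., (2011). The joint asymptotic normality of the conditional quantiles. *Electronic Journal of Applied Statistical Analysis*, 4, 39-55.

[22]. Samanta, M., (1989). Non-parametric estimation of conditional quantiles. *Statistics and Probability Letters*, 7, 407-412.

[23]. Schuster, E.F., (1972). Joint asymptotic distribution of the estimated regression function at a finite number of distinct points. *Annals of Mathematical Statistics*, 43, 84-88.

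[24]. Topkis, D.M., (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26, 305-321.

[25]. van der Vaart, A.W., (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.
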